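# Selecting Instead of Weighting: Sharp Bounds for the Fuzzy Set Regression Estimator under Log-Concave Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fuzzy set regression estimator is the plain mean of the responses that survive a random thinning of the sample. This paper asks how many observations it can retain while matching the bias of a given average with nonnegative weights. Matching is understood in the convex order. For every design with a density and a finite mean, the best thinning function is unique and is the indicator of a convex set. If the design is log-concave, this set retains on average at least $2/e$ times the effective sample size of the weighted average. This holds in every dimension $d$, for every sample size $n$, and at interior and boundary points alike. For the uniform design on a convex body the constant is $2\left(\frac{d+1}{d+2}\right)^{d+1}$. Both constants are optimal. If the density is also bounded away from zero on its support, a linear program that uses only the sample nearly attains these constants with high probability. It does so simultaneously for all weights whose effective size exceeds a dimension- and design-dependent multiple of $\log n$, and this order is necessary.

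**Key words and phrases:** Fuzzy set regression estimator, thinning, convex order, effective sample size.

**MSC:** 62G08, 60E15, 52A40.

## 1 Introduction

Consider independent pairs $(X_i,Y_i)$, $1\le i\le n$, with a common law on $\mathbb R^d\times\mathbb R$, where $X_i$ has law $\mu$ and
$$Y_i=r(X_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i|X_i]=0,\qquad Var[\varepsilon_i|X_i]=\sigma^2\in(0,\infty).$$
A kernel estimator of $r(x)$ weights the observations. The fuzzy set estimator, which comes from Falk and Liese [9] and from Fajardo, Ríos and Rodríguez [8], selects some of them and treats those equally. The goal of this paper is to determine what this restriction costs.

The question is suggested by Fajardo [7]. To handle points near a boundary, that paper maximizes the mass $\int\varphi$ of a thinning function $0\le\varphi\le1$, with $\int\varphi^2$ and the first two moments prescribed. It then compares the result with one kernel estimator by simulation. Here the mass is again maximized, but the constraints say that the thinning does at least as well as a given competitor on *every convex function*. The competitor may be any average with nonnegative weights that sum to one and do not depend on the responses.

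Whenever $\mu$ has a density and a finite mean, the solution is a crisp convex set (Theorem 1). If $\mu$ is $s$-concave with $s>-1/2$, this set retains on average at least the fraction
$$c_s=2\left(\frac{1+s}{1+2s}\right)^{1+1/s},\qquad c_0=\frac2e,$$
of the competitor's effective sample size (Theorems 2 and 4). The constant is optimal, and no positive constant works for $s\le-1/2$ (Theorem 3). For densities bounded above and below on a convex body, knowledge of $\mu$ can be dispensed with (Theorem 5).

Earlier comparisons of equal and unequal weights are asymptotic and concern a single bias term. The classical one is the efficiency $0.93$ of the uniform kernel at an interior point [5]. The closest is due to Samworth [15, Corollary 3], who compares unweighted and optimally weighted nearest neighbour classifiers for smooth populations. Converted to a ratio of sample sizes, his limit is $2\left(\frac{d+2}{d+4}\right)^{(d+2)/2}$, which tends to $2/e$. The results below turn this limiting value into a finite-sample guarantee. It covers all log-concave designs, all points and all local averages, and one set serves for all convex bias terms at once. In causal inference, selection and weighting have been compared in effective sample size by simulation [3].

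The variational problem also has relatives. With affine test functions only, its value is the zonoid depth [12]. Koenker and Mizera [11] maximize Rényi entropies of finite order under a convex order constraint and obtain shape-constrained densities; see also [4]. The present problem is the case of order infinity, relative to $\mu$, and the idea of dualizing it is taken from there. Their differentiability and strict convexity assumptions fail in this case. Lemma 1 rests on a classical consequence of Borell's theory [1]. Ercan [6] recently combined its log-concave case with the convex order to obtain a sharp threshold $1/e$ for sets that support a dominated law.

Section 2 contains the results and their proofs. Exact examples are given in Section 3, and Section 4 discusses the scope of the results.

## 2 Fuzzy set regression estimator and weighted averages

### 2.1 The estimators and the conditions

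Write $\rho(G)=\int G\,d\rho$. A *thinning function* is a Borel map $\varphi:\mathbb R^d\to[0,1]$, and its *mass* is $\mu(\varphi)$. The estimation point and the bandwidth are absorbed into $\varphi$. If $\mu(\varphi)>0$, let $\mu_\varphi=\varphi\mu/\mu(\varphi)$ be the law of a retained covariate.

**Definition 1.** Let $V_1,\dots,V_n$ be independent uniform variables on $[0,1]$, independent of the sample. The fuzzy set estimator is
$$\hat r_\varphi=\frac1\tau\sum_{i=1}^nY_i\,\mathbb 1\{V_i\le\varphi(X_i)\},\qquad \tau=\sum_{i=1}^n\mathbb 1\{V_i\le\varphi(X_i)\},\tag{1}$$
with $\hat r_\varphi=0$ if $\tau=0$. For $\varphi=\mathbb 1_C$ we write $\hat r_C$ and $\mu_C$.

**Definition 2.** A *local average* is an estimator $\hat r_W=\sum_iW_iY_i$, where $W_i\ge0$ and $\sum_iW_i=1$. The weights may depend on $X_1,\dots,X_n$ and on a randomization independent of the sample. Its *effective sample size* and *mean weight measure* are
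$$k_W=\Big(\mathbb E\sum_iW_i^2\Big)^{-1},\qquad \nu_W(A)=\mathbb E\sum_iW_i\mathbb 1_A(X_i).$$

These are the probability weights of Stone [16]. They include nearest neighbour rules and Nadaraya–Watson estimators with nonnegative kernels, whether symmetric, reflected or asymmetric. Observe that
$$\mathbb E[\hat r_W]=\nu_W(r),\qquad \mathbb E[\hat r_\varphi\,|\,\tau>0]=\mu_\varphi(r),\qquad\mathbb E[\tau]=n\mu(\varphi).\tag{2}$$

For laws with finite mean, $\rho\preceq\nu$ means that $\rho(G)\le\nu(G)$ for all convex $G:\mathbb R^d\to\mathbb R$. This forces equal means. By monotone convergence, it suffices to test Lipschitz convex functions. The following conditions will be used.

**C1** The law $\mu$ has a Lebesgue density $f$ and a finite mean.

**C2** The law $\mu$ is $s$-concave for some $s\in(-1,1/d]$. That is, for compact sets $A,B$ of positive measure and $0<\theta<1$,
$$\mu((1-\theta)A+\theta B)\ge\big[(1-\theta)\mu(A)^s+\theta\mu(B)^s\big]^{1/s},$$
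where the right side is the geometric mean if $s=0$.

**C3** The law $\mu$ has a density $f$ that vanishes outside a convex body $\Omega$ and satisfies $0<f_-\le f\le f_+<\infty$ on $\Omega$.

By Borell's theorem [1], a density with convex support satisfies (C2) in each of the following cases:

- $s=1/d$, and $f$ is constant on its support;
- $0<s<1/d$, and $f^{s/(1-ds)}$ is concave there;
- $s=0$, and $\log f$ is concave there;
- $s<0$, and $f^{s/(1-ds)}$ is convex there.

### 2.2 The variational problem and its solution

Let $\nu$ be a law with finite mean. Let $\mathcal G_\nu$ be the convex cone of Lipschitz convex functions $G$ with $\nu(G)\le0$. Consider the problem
$$\begin{aligned}\text{Maximize}:&\quad\mu(\varphi).\\ \text{Subject to}:&\quad0\le\varphi\le1,\qquad\mu(\varphi G)\le0\ \text{ for all }G\in\mathcal G_\nu.\end{aligned}\tag{VP}$$
When $\mu(\varphi)>0$, the last constraint says exactly that $\mu_\varphi\preceq\nu$. Denote the value of (VP) by $m(\nu)$.

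**Theorem 1.** *Under (C1),*
$$m(\nu)=\inf_{G\in\mathcal G_\nu}\mu\big((1-G)_+\big).\tag{3}$$
*Moreover, (VP) has exactly one solution up to $\mu$-null sets, and it is the indicator of a convex set $C(\nu)$.*

*Proof.* Fan's minimax theorem [10] gives $\max\inf=\inf\max$ for a function that is concave and upper semicontinuous in a variable ranging over a compact convex set, and convex in the other variable. The thinning functions form a weak* compact convex subset of $L^\infty(\mu)$, and $\mathcal G_\nu\subset L^1(\mu)$. Hence
$$\max_\varphi\inf_G\mu((1-G)\varphi)=\inf_G\max_\varphi\mu((1-G)\varphi).$$
The inner infimum on the left equals $\mu(\varphi)$ for feasible $\varphi$, and $-\infty$ otherwise. This proves (3) and the existence of a solution.

Fix a minimizing sequence $G_j$ in (3) and put $C_j=\{G_j\le1\}$. For any solution $\varphi$,
$$\mu\big(|1-G_j|\,|\mathbb 1_{C_j}-\varphi|\big)=\mu\big((1-G_j)_+\big)-\mu(\varphi)+\mu(\varphi G_j)\le\mu\big((1-G_j)_+\big)-m(\nu)\to0.\tag{4}$$
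Translate so that $\nu$ has mean zero. Then $G_j(0)\le0$ by Jensen's inequality, so $G_j(\theta y)\le\theta G_j(y)$ for $0<\theta<1$. For $0<\epsilon<1$, take $\theta=(1-\epsilon)/(1+\epsilon)$ and $A=\{G_j\le1+\epsilon\}$. Since $\theta A\subset\{G_j\le1-\epsilon\}$,
$$\mu(|1-G_j|<\epsilon)\le\mu(A)-\mu(\theta A)\le\int|f(y)-\theta^df(\theta y)|\,dy.$$
The last integral does not depend on $j$. It tends to zero with $\epsilon$, because dilations act continuously on $L^1$.

Together with (4), this gives $\mathbb 1_{C_j}\to\varphi$ in $L^1(\mu)$, which proves uniqueness. Along a subsequence the convergence holds almost everywhere. Thus $\varphi$ is the indicator of the lower limit of that subsequence of sets, which is convex. □

The next step is to bound the mass of $C(\nu)$. Put $\ell(v)=(v^s-1)/s$, with $\ell(v)=\log v$ if $s=0$. For a Lipschitz convex $G$, define
$$q(v)=\min\{t:\mu(G\le t)\ge v\}\quad(0<v<1),\qquad Q(v)=\int_0^1q(uv)\,du\quad(0<v\le1).$$
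Selecting the smallest values of $G$, as in the Neyman–Pearson lemma, shows that
$$Q(v)=\min\{\mu_\varphi(G):\mu(\varphi)=v\}.\tag{5}$$

**Lemma 1.** *Under (C1) and (C2), $Q(v)$ is a convex function of $\ell(v)$.*

*Proof.* Let $v_0,v_1\in(0,1]$ and $\ell(v)=(1-\theta)\ell(v_0)+\theta\ell(v_1)$. The same relation holds between $uv$, $uv_0$ and $uv_1$ for $0<u<1$. By convexity of $G$,
$$(1-\theta)\{G\le q(uv_0)\}+\theta\{G\le q(uv_1)\}\subset\{G\le(1-\theta)q(uv_0)+\theta q(uv_1)\}.$$
By (C2) and inner regularity, the set on the right has measure at least $uv$. Thus $q(uv)\le(1-\theta)q(uv_0)+\theta q(uv_1)$. Now integrate over $u$. □

For a probability density $w$ with respect to $\mu$, the function $S(t)=\mu(w>t)$ is a probability density on $(0,\infty)$. Define
$$m_s(w)=\Big(\int_0^\infty S^{1+s}\,dt\Big)^{1/s},\qquad m_0(w)=\exp\int_0^\infty S\log S\,dt,$$
with value zero if the integral diverges. Thus $-\log m_s(w)$ is the Rényi entropy of $S$ of order $1+s$.

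**Theorem 2.** *Assume (C1) and (C2), and let $\nu=w\mu$ be a law with finite mean. Then*
$$m(\nu)\ge m_s(w).\tag{6}$$
*If $s>-1/2$, then also*
$$m(\nu)\ge\frac{c_s}{\mu(w^2)}.\tag{7}$$

*Proof.* For (6), assume $m_s(w)>0$, so that $\ell(m_s(w))=\int\ell(S)S\,dt$. Let $G\in\mathcal G_\nu$. Apply Fubini's theorem, then (5), and then Jensen's inequality with Lemma 1:
$$0\ge\nu(G)=\int_0^\infty\mu(G\mathbb 1_{\{w>t\}})\,dt\ge\int_{\{S>0\}}Q(S(t))\,S(t)\,dt\ge Q(m_s(w)).\tag{8}$$
By (5), some thinning function $\varphi$ of mass $m_s(w)$ has $\mu(\varphi G)\le0$. Hence $\mu((1-G)_+)\ge\mu((1-G)\varphi)\ge m_s(w)$, and (3) gives (6).

For (7), assume $\mu(w^2)<\infty$. The mean of the density $S$ is $\mu(w^2)/2$. Let $g(z)=(1-sz)_+^{1/s}$, with $g(z)=e^{-z}$ if $s=0$. Direct integration gives
$$\int_0^\infty g=\frac1{1+s},\qquad\int_0^\infty zg=\frac1{(1+s)(1+2s)},\qquad\int_0^\infty g^{1+s}=\frac1{1+2s}.$$
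Therefore
$$S_0(t)=\lambda\,g\Big(\frac{\lambda t}{1+s}\Big),\qquad\lambda=\frac{2(1+s)}{(1+2s)\,\mu(w^2)},\tag{9}$$
is a probability density with the same mean as $S$, and $\int S_0\,\ell(S_0)\,dt=\ell(c_s/\mu(w^2))$.

The function $\Psi(v)=v\ell(v)$, with $\Psi(0)=0$, is convex and has derivative $1+(1+s)\ell(v)$. On $\{S_0>0\}$, $\Psi'(S_0(t))$ equals a decreasing affine function $L(t)$. The density $S_0$ vanishes somewhere only if $s>0$, and there $\Psi'(0)\ge L(t)$ and $S-S_0\ge0$. So, for all $t>0$,
$$\Psi(S)-\Psi(S_0)\ge L(t)(S-S_0).$$
The right side integrates to zero. Thus $m_s(w)\ge c_s/\mu(w^2)$, with equality if $S=S_0$. □

The averaging in (8) is in the spirit of the Brunn–Minkowski inequality for random sets [18]. The last step is the known maximum entropy property of the densities (9); see [13].

**Theorem 3.** *The bounds of Theorem 2 are sharp in the following senses.*

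*(a) For every $d$ and $s\in(-1,1/d]$, there is a design satisfying (C1) and (C2) with this property: every distribution of weights with $m_s>0$ is the distribution of some $w$ that gives equality in (6).*

*(b) For the uniform design on any convex body and $s=1/d$, equality holds in (6) whenever $w$ is radially nonincreasing on a ball inside the body and vanishes outside that ball.*

*(c) If $s>-1/2$, equality in (7) is attained on each of these designs. If $s\le-1/2$, no positive constant in place of $c_s$ makes (7) valid for all designs satisfying (C1) and (C2).*

*Proof.* Suppose that a Lipschitz convex $G_0$ and a number $v_0\in(0,1]$ satisfy
$$\mu(G_0\le\ell(v))=v\qquad(0<v\le v_0).\tag{10}$$
The associated $Q$ is strictly increasing on $(0,1]$, and $Q(v)=(\ell(v)-1)/(1+s)$ for $v\le v_0$.

Let $w$ be a nonincreasing function of $G_0$ that vanishes where $G_0>\ell(v_0)$, with $m_s(w)>0$. The sets $\{w>t\}$ are sublevel sets of $G_0$, and $Q$ is affine in $\ell$ on the relevant range. So the computation in (8) gives $\nu(G_0)=Q(m_s(w))$. By (5), a feasible $\varphi$ of positive mass satisfies $Q(\mu(\varphi))\le\nu(G_0)$. Hence $\mu(\varphi)\le m_s(w)$, and equality holds in (6). For $w$ proportional to $(\ell(v_0)-G_0)_+$ and $s>-1/2$, the function $S$ has the form (9), so equality holds in (7) as well.

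For (a) with $s=0$, take independent standard exponential coordinates and $G_0=-y_1$. For $s\ne0$, take $G_0=(y_1-1)/s$ and $f\propto y_1^{1/s-d}$ on the cone $\{y_1>0,\ 0\le y_j\le y_1\text{ for }j\ge2\}$, cut to $y_1\le1$ if $s>0$ and to $y_1\ge1$ if $s<0$. These designs satisfy (C1), (C2) and (10) with $v_0=1$. Since $G_0$ has no atoms, every law on $[0,\infty)$ with mean one is the law of a nonincreasing function of $G_0$. The mean of $\nu$ is finite because $\nu(G_0)$ is finite.

For (b), let $x$ be the centre of the ball and $v_0$ its mass. Then (10) holds with $G_0=\alpha|y-x|-d$ for a suitable $\alpha>0$.

Finally, an $s'$-concave law is $s$-concave for all $s<s'$, and $c_{s'}\to0$ as $s'\downarrow-1/2$. This completes (c). □

Concavity of the design is not needed where the density varies little.

**Corollary 1.** *Assume (C1). If $\nu=w\mu$ is carried by a convex body $D$ on which $0<f_-\le f\le f_+$, then*
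$$m(\nu)\ge\frac{f_-}{f_+}\,\frac{c_{1/d}}{\mu(w^2)}.$$

*Proof.* Apply Theorems 1 and 2 to the uniform design on $D$. They give a convex set $C\subset D$ whose uniform law is dominated by $\nu$, with
$$\operatorname{vol}(C)\ge\frac{c_{1/d}}{\int w^2f^2\,dy}\ge\frac{c_{1/d}}{f_+\,\mu(w^2)}.$$
Then $\varphi=(f_-/f)\mathbb 1_C$ is feasible for the design $\mu$ and has mass $f_-\operatorname{vol}(C)$. □

### 2.3 Comparison of the estimators

Fix $x\in\mathbb R^d$, a number $M\ge0$, a nonempty set $B\subset\mathbb R^d$ and a convex function $\omega\ge0$ with $\omega(x)=0$. Let $\mathcal R$ be the class of Borel functions
$$r(y)=\alpha+\langle\beta,y-x\rangle+R(y),\qquad|\alpha|\le M,\quad\beta\in B,\quad|R|\le\omega.$$
This covers the usual Taylor classes of smoothness between 1 and 2, in any norm. For a local average put
$$b_W=\sup_{\mathcal R}|\nu_W(r)-r(x)|,\qquad v_W=\sup_{\mathcal R}\nu_W\big((r-r(x))^2\big).$$

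**Theorem 4.** *Assume (C1) and (C2) with $s>-1/2$. For any local average $\hat r_W$, let $C=C(\nu_W)$ and $k=n\mu(C)$, and let $\bar x$ be the mean of $\nu_W$.*

*(a) The expected number of retained observations satisfies $k\ge c_sk_W$.*

*(b) For every convex $r$,*
$$r(\bar x)\le\mathbb E[\hat r_C\,|\,\tau>0]\le\mathbb E[\hat r_W].$$

*(c) For every class $\mathcal R$ with $v_W<\infty$, the mean squared errors at $x$ satisfy*
$$\sup_{\mathcal R}MSE[\hat r_W]\ge b_W^2+\frac{\sigma^2}{k_W},\qquad\sup_{\mathcal R}MSE[\hat r_C]\le b_W^2+\frac{\sigma^2+v_W}k\Big(1+\frac3k\Big)+M^2e^{-k}.$$

*(d) On the designs of Theorem 3, no constant larger than $c_s$ makes (a) valid for all $n$ and $W$.*

*Proof.* (a) The law $\nu_W$ has density $w=\sum_iw_i\le n$ with respect to $\mu$, where $w_i(y)=\mathbb E[W_i|X_i=y]$. In particular its mean is finite. By the Cauchy–Schwarz and Jensen inequalities,
$$\mu(w^2)\le n\sum_i\mu(w_i^2)\le n\sum_i\mathbb E[W_i^2]=n/k_W.$$
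Now apply (7).

(b) This follows from (2), from $\mu_C\preceq\nu_W$ and from Jensen's inequality.

(c) The first bound holds because the errors contribute $\sigma^2/k_W$ to the variance of $\hat r_W$. For a law $\rho$ with mean $\bar x$,
$$\sup_{\mathcal R}|\rho(r)-r(x)|=\sup_{\beta\in B}|\langle\beta,\bar x-x\rangle|+\rho(\omega),$$
$$\sup_{\mathcal R}\rho\big((r-r(x))^2\big)=\sup_{\beta\in B}\rho\big((|\langle\beta,\cdot-x\rangle|+\omega)^2\big).$$
All the integrands on the right are convex. So for $\rho=\mu_C$ these two quantities are at most $b_W$ and $v_W$.

Given the set of retained indices, the retained pairs are independent, with covariate law $\mu_C$. Hence, given $\tau=j\ge1$, the mean squared error is at most $b_W^2+(\sigma^2+v_W)/j$. It remains to use
$$\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)}$$
and the binomial bounds
$$\mathbb E\frac1{\tau+1}\le\frac1k,\qquad\mathbb E\frac1{(\tau+1)(\tau+2)}\le\frac1{k^2},\qquad\mathbb P(\tau=0)\le e^{-k}.$$

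(d) Take a bounded $w$ as in the proof of Theorem 3. Let $W_i=w(X_i)/\sum_jw(X_j)$, with equal weights if the denominator vanishes. By Hoeffding's inequality, the denominator is below $n/2$ with exponentially small probability. Also $\mu(G_0^2)<\infty$, since $s>-1/2$. The law of large numbers therefore gives
$$n/k_W\to\mu(w^2),\qquad\nu_W(G_0)\to Q(m_s(w)).$$
Since $Q(k/n)\le\nu_W(G_0)$ and $Q$ is strictly increasing, $\limsup k/k_W\le m_s(w)\mu(w^2)$.

For $s>0$, the weight that is extremal in (7) is bounded, and this product equals $c_s$. For $s\le0$, truncate the extremal weight at height $T$ and renormalize. The product tends to $c_s$ as $T\to\infty$. □

The set $C$ depends on $\mu$ and on the rule $W$, but not on $r$, $\sigma$ or $\mathcal R$. Parts (a) and (c) give the following at once.

**Corollary 2.** *Fix $\sigma$ and $M$. Along any sequence of log-concave design densities, points, classes and local averages with $k_W\to\infty$ and $v_W\to0$,*
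$$\limsup\frac{\sup_{\mathcal R}MSE[\hat r_C]}{\sup_{\mathcal R}MSE[\hat r_W]}\le\frac e2.$$
*The dimension may vary arbitrarily along the sequence.*

### 2.4 Selection without knowledge of the design

Given the sample and a probability vector $W$, put $k(W)=1/\sum_iW_i^2$. Let $N^*(W)$ be the largest value of $\sum_i\pi_i$ over nonzero $\pi\in[0,1]^n$ with
$$\frac{\sum_i\pi_i\delta_{X_i}}{\sum_i\pi_i}\preceq\sum_iW_i\delta_{X_i}.$$
By the martingale characterization of the convex order [17], this constraint holds exactly when there are $p_{ij}\ge0$ with
$$\sum_jp_{ij}=\pi_i,\qquad\sum_ip_{ij}=W_j\sum_l\pi_l,\qquad\sum_jp_{ij}(X_j-X_i)=0.$$
So $N^*(W)$ is the value of a linear program that does not involve $\mu$.

From an optimal $\pi$, systematic sampling [14] draws exactly $\lfloor N^*(W)\rfloor$ distinct indices with inclusion probabilities proportional to $\pi_i$. Given the design, the plain mean of their responses has expectation $\sum_i\pi_ir(X_i)/\sum_i\pi_i$.

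The proof of (3) did not use the density. Applied to the empirical measure, it gives
$$N^*(W)=\inf\Big\{\sum_i(1-G(X_i))_+:\ G\text{ Lipschitz convex},\ \sum_iW_iG(X_i)\le0\Big\}.\tag{11}$$

Throughout this subsection (C3) is assumed, and $c$ denotes a constant such that $m(w\mu)\ge c/\mu(w^2)$ for all $w$. Taking $w=1$ shows that $c\le1$. By Corollary 1 one may always take $c=c_{1/d}f_-/f_+$. Under (C2) with $s>-1/2$ one may take $c=c_s$. Let $N(A)$ be the number of sample points in $A$.

**Lemma 2.** *Under (C3), for each $\delta\in(0,1)$ there is $\Lambda_0=\Lambda_0(d,f_+/f_-,\delta)$ with the following property. For $n\ge2$, with probability at least $1-1/n$, all compact convex $A\subset\Omega$ satisfy*
$$|N(A)-n\mu(A)|\le\delta n\mu(A)+\Lambda_0\log n.$$

*Proof.* Almost surely no hyperplane contains more than $d$ sample points, which settles the sets with empty interior.

For $\eta>0$ there is $J=J(d,\eta)$ such that every convex body $A$ lies between polytopes $P_-\subset A\subset P_+$ with at most $J$ facets and $\operatorname{vol}(P_+\setminus P_-)\le\eta\operatorname{vol}(A)$. Indeed, the claim is affine invariant, and by John's theorem it reduces to the compact family of bodies lying between the centred balls of radii $1$ and $d$. By (C3), $\mu(P_+\setminus P_-)\le\eta(f_+/f_-)\mu(A)$.

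Intersections of $J$ half-spaces form a Vapnik–Chervonenkis class. The relative deviation inequalities for such classes [2, Theorem 5.1] give $\Lambda'=\Lambda'(d,J)$ such that, with probability at least $1-1/n$, all its members $P$ satisfy
$$|N(P)-n\mu(P)|^2\le\Lambda'\log n\cdot\max\{N(P),n\mu(P)\}.$$
Hence $|N(P)-n\mu(P)|\le\eta n\mu(P)+\Lambda''\log n$, with $\Lambda''=\Lambda''(d,\eta)$. Apply this to $P_\pm$ and take $\eta$ small. □

**Lemma 3.** *Under (C3), let $G$ be Lipschitz convex with $\mu((t-G)_+^2)\ge\kappa t^2$ for all $t>0$. Then $\mu((1-G)_+)\ge c\kappa$.*

*Proof.* Letting $t\to\infty$ gives $\kappa\le1$. This settles the case $\mu(G)\le0$, in which $\mu((1-G)_+)\ge1$. If $G\ge0$ almost everywhere, letting $t\to0$ gives $\kappa\le\mu(G=0)$, which also suffices.

In the remaining case, the continuous function $t\mapsto\mu(G(t-G)_+)$ is negative at $0$ and positive for large $t$. At a zero $t>0$, put $w=(t-G)_+/\mu((t-G)_+)$. Then $\mu(wG)=0$ and $\mu((t-G)_+^2)=t\,\mu((t-G)_+)$. Therefore
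$$\mu(w^2)=\frac{t^2}{\mu((t-G)_+^2)}\le\frac1\kappa.$$
By (3), $\mu((1-G)_+)\ge m(w\mu)\ge c\kappa$. □

**Theorem 5.** *Assume (C3), and let $c$ be as above.*

*(a) For each $\epsilon\in(0,1)$ there is $\Lambda=\Lambda(d,f_+/f_-,\epsilon)$ such that, for $n\ge2$, with probability at least $1-1/n$,*
$$N^*(W)\ge(1-\epsilon)\,c\,k(W)\quad\text{for all }W\text{ with }k(W)\ge\Lambda\log n.$$

*(b) If $1\le k_n=o(\log n)$, then $\inf\{N^*(W)/k(W):k(W)\ge k_n\}\to0$ in probability.*

*Proof.* (a) Put $\delta=\epsilon/4$, $\Delta=\Lambda_0\log n$ and $\gamma=2^{-d}f_-/f_+$. Work on the event of Lemma 2, and suppose that $k=k(W)\ge64\Delta/(\gamma^2\delta)$.

Let $G$ be admissible in (11). Put $D=-\min_\Omega G\ge0$, $A_t=\Omega\cap\{G\le t\}$ and $F(t)=n\mu(A_t)$. Contracting $A_t$ by the factor $1/2$ towards a minimizer of $G$ on $\Omega$ shows that
$$F\big((t-D)/2\big)\ge\gamma F(t)\qquad(t>-D).\tag{12}$$
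For $t>0$ we have $t\le\sum_iW_i(t-G(X_i))_+$. By the Cauchy–Schwarz inequality,
$$kt^2\le\sum_i(t-G(X_i))_+^2.\tag{13}$$

Fix $t>0$ and apply (13) at $T=2t+D$. Each summand is at most $(T+D)^2\le4T^2$, so $N(A_T)\ge k/4$. Since $k\ge8\Delta$, Lemma 2 gives $F(T)\ge k/16$. Two applications of (12) yield $F((t-D)/2)\ge\gamma^2k/16$. Consequently, for $p=1,2$,
$$I_p(t):=n\mu\big((t-G)_+^p\big)\ge\frac{\gamma^2k}{64}(t+D)^p\ge\frac\Delta\delta(t+D)^p.$$

Next,
$$\sum_i(t-G(X_i))_+^p=\int_{-D}^tp(t-u)^{p-1}N(A_u)\,du,$$
and $I_p(t)$ is the same integral with $F(u)$ in place of $N(A_u)$. By Lemma 2,
$$\Big|\sum_i(t-G(X_i))_+^p-I_p(t)\Big|\le\delta I_p(t)+\Delta(t+D)^p\le2\delta I_p(t).\tag{14}$$

By (13) and (14) with $p=2$, Lemma 3 applies with $\kappa=k/(n(1+2\delta))$. Then (14) with $p=t=1$ gives
$$\sum_i(1-G(X_i))_+\ge\frac{1-2\delta}{1+2\delta}\,ck\ge(1-\epsilon)ck.$$
The result follows from (11).

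(b) Fix an integer $L\ge2$ and put $\eta=1/(2L)$ and $j=\lceil k_n\rceil$. Choose $h$ so that a ball of radius $2h$ has volume $j/n$. For large $n$, $\Omega$ contains at least $a_1n/j$ disjoint balls of this radius, where $a_1>0$ does not depend on $n$.

Call such a ball, with centre $z$, *special* if it contains exactly $j$ points within distance $\eta h$ of $z$, exactly $L^2j$ points at distance between $h$ and $(1+\eta)h$, and no others. For a Poisson process of intensity $n\mu$, the balls are special independently. By (C3) and $i!\le i^i$, each is special with probability at least $e^{-a_2j}$, where $a_2$ does not depend on $n$. Since $j=o(\log n)$, the probability that none is special is at most $e^{-\sqrt n}$ for large $n$. Conditioning on there being $n$ points multiplies this bound by at most $e\sqrt n$. So the sample has a special ball with probability tending to one.

In a special ball, spread the weight $1/L$ evenly over the inner points and $1-1/L$ evenly over the outer ones. Then
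$$k(W)\ge L^2j/2\ge k_n,\qquad\sum_iW_i|X_i-z|\le(1-\eta)h.$$
All but $j$ sample points are at distance at least $h$ from $z$. Testing an optimal $\pi$ on the convex function $|y-z|$ therefore gives $N^*(W)-j\le(1-\eta)N^*(W)$. Thus $N^*(W)\le2Lj$ and $N^*(W)/k(W)\le4/L$. Since $L$ is arbitrary, (b) follows. □

## 3 Exact examples

The optimal constant for a uniform design does not depend on the shape of the convex body. Table 1 lists some values.

**Table 1:** The constant $c_{1/d}$.

| $d$ | 1 | 2 | 3 | 10 | $\infty$ |
|---|---|---|---|---|---|
| $c_{1/d}$ | $8/9$ | $27/32$ | $0.819$ | $0.768$ | $2/e\approx0.736$ |

The exponential density used in the simulations of [7] is the design of Theorem 3(a) with $d=1$ and $s=0$. Its constant is therefore exactly $2/e$.

Now let the design be uniform on $[0,1]$. Let $\nu$ have density $h^{-1}K((y-x)/h)$, where $K$ is a symmetric unimodal density on $[-1,1]$ and $[x-h,x+h]\subset[0,1]$. The proof of Theorem 3 forces $C(\nu)$ to attain the minimum in (5) for $G=|y-x|$, with value $\nu(G)$. So $C(\nu)$ is the interval centred at $x$ with half-width $2h\int|u|K(u)\,du$. Table 2 gives the resulting values.

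**Table 2:** The optimal interval for four kernels.

| Kernel | Half-width $/h$ | $m(\nu)\,\mu(w^2)$ |
|---|---|---|
| Uniform | $1$ | $1$ |
| Epanechnikov | $3/4$ | $9/10$ |
| Quartic | $5/8$ | $25/28$ |
| Triangular | $2/3$ | $8/9$ |

The boundary estimator of [7] uses the thinning function $(1-(y-x)^2/h^2)_+$ with $h=15x/16$. For the uniform design and $0<x\le1/2$, its mass is $4h/3$ and its retained covariates follow the Epanechnikov law. The interval $[x-3h/4,\,x+3h/4]$ has mass $3h/2$, so on average it retains $9/8$ times as many observations.

Given $\tau>0$, the absolute bias of the mean over this interval is no larger for any convex or concave $r$. For the quadratic model $r(y)=2y^2+3y+1$ of [7], the bias falls from $2h^2/5$ to $3h^2/8$. So the parabola can be improved in mass and in bias at the same time. It is derived in [7] under a constraint on $\int\varphi^2$, a quantity that enters neither the bias nor the variance of (1).

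## 4 Final remarks

When bias is compared in the convex order and the design has a known density with finite mean, intermediate membership values bring no gain: the best fuzzy neighbourhood is an ordinary convex set. Under a log-concave design, giving up the weights costs at most a factor $e/2$ in effective sample size, whatever the dimension and however close the point is to the boundary.

These results have the following limits.

- The competitors have nonnegative weights that sum to one, so local linear smoothers are not covered. Any first-order boundary bias of the competitor is inherited by $\hat r_C$.
- Optimality of $c_s$ is proved for the number of retained observations. It is not claimed for the ratio in Corollary 2.
- Theorem 5 requires (C3), and its threshold depends on $d$. Whether the order $\log n$ suffices for every log-concave design in a fixed dimension is not settled here.
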